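# Approximate Learning With Subquadratic Norms: A Staircase of Deterministic Oracle Complexities

Claude

*Autonomous unpublished manuscript*

## Abstract

A subquadratic norm $\Omega$ is specified by a penalty $\Gamma$ on auxiliary weights. Algorithms such as ADMM-η and CP-η learn with it by calling the proximal operator of $\Gamma$ in place of that of $\Omega$. We determine how many such calls a deterministic algorithm needs, in dimension $d$, to come within a fixed factor $\rho$ of the optimal objective, up to a small fixed additive tolerance. We consider monotone $\Gamma$ and nonnegative convex losses that are Lipschitz on a ball containing a minimizer. Up to a logarithmic factor, the answer is
$$d^{\,1/(2\lfloor\rho^2\rfloor+1)}.$$
The exponent thus takes the values $1/3,1/5,1/7,\dots$ and drops exactly at $\rho=\sqrt2,\sqrt3,2,\dots$. The lower bound holds for a fully known square loss whose condition number depends only on $\rho$. In particular, polylogarithmically many deterministic calls cannot guarantee any constant factor.

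## 1 Introduction

Many structured sparse estimators are minimizers of
$$P(w)=f(w)+\lambda\Omega(w),\qquad f(w)=F(Xw),\tag{1}$$
where $F$ is a convex loss, $X$ is the data matrix and the norm $\Omega$ encodes the structure. A rich supply of norms comes from the subquadratic family [Bach *et al.*, 2011; Micchelli *et al.*, 2013],
$$\Omega(w)=\frac12\inf_{\eta\in\mathbb R^d_+}\Big(\sum_{j=1}^d\frac{w_j^2}{\eta_j}+\Gamma(\eta)\Big),\tag{2}$$
with $\Gamma$ convex and positively homogeneous.

Often $\mathrm{prox}_\Gamma$ is cheaper than $\mathrm{prox}_\Omega$. Sankaran *et al.* [2020] exploit this by minimizing jointly over $(w,\eta)$. Their algorithms ADMM-η and CP-η call $\mathrm{prox}_\Gamma$ once per iteration and have a stated rate of $O(1/T)$, with an instance-dependent constant.

We ask how far any method of this kind can be improved. To isolate the cost of replacing $\mathrm{prox}_\Omega$ by $\mathrm{prox}_\Gamma$, we make all computations with the loss free. We also weaken the goal. Since $\lambda$ is seldom known to better than a constant factor, it is natural to settle for an objective value within a factor $\rho$ of the optimum $P^*$. One might hope that this removes the dependence on the dimension. It does not, and the dependence can be found precisely.

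Our contributions concern deterministic algorithms and monotone penalties, in the model of Section 2.

- In Section 5 we give, for each integer $r\ge1$, an algorithm with factor $\sqrt r$. At any fixed additive tolerance it makes $O((d\log d)^{1/(2r+1)})$ calls (Theorem 1). The factor multiplies only the regularizer.
- In Section 6 we prove that every factor below $\sqrt{r+1}$ requires a constant times $d^{1/(2r+1)}$ calls, once the tolerance is small enough (Theorem 2). This applies to ADMM-η and CP-η.
- Together these give the exponent for every $\rho$ (Corollary 1). At tolerance $1/\log d$, they also show that the best factor attainable with $(\log d)^c$ calls, $c\ge7$, is $\Theta(\sqrt{\log d/\log\log d})$ (Corollary 2).

**Notations.** $\|\cdot\|$ is the Euclidean norm and $\Pi_C$ is the Euclidean projection onto $C$. Squares, square roots, absolute values, positive parts and inequalities of vectors are taken coordinatewise. For a set $U$ of coordinates, $1_U$ is its indicator vector and $x(U)=\sum_{j\in U}x_j$. Logarithms are natural.

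## 2 Subquadratic Norms and the Oracle

We call $\Gamma$ *monotone* if, on $\mathbb R^d_+$, it is finite, positive away from $0$ and nondecreasing in each coordinate. We set $\Gamma=+\infty$ elsewhere. Every subquadratic norm has a monotone penalty, namely $\eta\mapsto\inf_{\eta'\ge\eta}\Gamma(\eta')$, although passing to it changes the oracle. The Lovász extensions used by Obozinski and Bach [2016] are already monotone.

A *convex corner* is a compact convex set $C\subset\mathbb R^d_+$ with nonempty interior such that $0\le\beta'\le\beta\in C$ implies $\beta'\in C$. Monotone penalties are exactly the functions
$$\Gamma(\eta)=\max_{\beta\in C}\beta^\top\eta\qquad(\eta\ge0)$$
with $C$ a convex corner. Indeed, $C$ is the nonnegative part of the dual ball of the norm $\Gamma(|\cdot|)$. The following facts are standard.

**Lemma 1.** *Let $B=\{\alpha:\alpha^2\in C\}$. Then*
$$\Omega(w)=\max_{\beta\in C}|w|^\top\sqrt\beta=\max_{\alpha\in B}\alpha^\top w,\qquad \mathrm{prox}_\Gamma(q)=q_+-\Pi_C(q_+).$$

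*Proof.* For the first formula, exchange the infimum over $\eta>0$ with the maximum over the compact set $C$.

For the second, let $\beta=\Pi_C(q_+)$. Since $\min(\beta,q_+)\in C$, we have $\eta:=q_+-\beta\ge0$. The vector $\eta$ is normal to $C$ at $\beta$, so $\Gamma(\eta)=\beta^\top\eta$. For $\eta'\ge0$ we have $\Gamma(\eta')\ge\beta^\top\eta'\ge(q-\eta)^\top\eta'$, with equality at $\eta'=\eta$. Hence $q-\eta\in\partial\Gamma(\eta)$. □

Since $\mathrm{prox}_{\tau\Gamma}(q)=\tau\,\mathrm{prox}_\Gamma(q/\tau)$, a call with any step size is equivalent to projecting a nonnegative vector onto $C$. We use this form throughout.

**Example 1.** *Split the coordinates into $m$ groups. If $C$ is the product of the $m$ unit simplices, then $\Omega$ is the sum of the Euclidean norms of the groups. If $C$ is a single unit simplex, then $\Omega$ is the Euclidean norm. These norms differ by a factor of up to $\sqrt m$, which is the source of our thresholds.*

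**The model.** An instance consists of $\lambda>0$, a monotone $\Gamma$, a convex $f:\mathbb R^d\to\mathbb R_+$ and numbers $G,R>0$. The ball $\{\|w\|\le R\}$ contains a minimizer of $P$, and all subgradients of $f$ on this ball have norm at most $G$.

An algorithm knows $f,\lambda,G,R$ and learns about $\Gamma$ only through proximal calls. It is deterministic and otherwise unrestricted. We write $\mathcal N(d,\rho,\delta)$ for the least number of calls with which some algorithm guarantees, on all instances, an output $\hat w$ with
$$P(\hat w)\le\rho P^*+\delta GR.\tag{3}$$

## 3 Existing Algorithms and Bounds

**Algorithms using $\mathrm{prox}_\Gamma$.** ADMM-η, CP-η and the baseline FISTA-η of [Sankaran *et al.*, 2020] all belong to our model. They differ in how they access the loss, which is free here. Their other baseline, Alt-η, evaluates $\Omega$ and lies outside the model.

**Lower bounds.** Woodworth and Srebro [2016] treat sums of unknown functions with proximal oracles. Ouyang and Xu [2021] treat saddle-point problems with an unknown matrix, and Garber [2026] treats weakened proximal oracles for the regularizer itself. These bounds do not cover our model, where only $\Gamma$ is unknown and its exact proximal operator is available. We know of no published lower bound for this model.

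Our proof uses a resisting oracle [Nemirovski and Yudin, 1983]. In one block of coordinates it uses a largest-coordinate rule, as in [Guzmán and Nemirovski, 2015]. The sorting step of Lemma 4 is the linear grouping of [Fernandez de la Vega and Lueker, 1981].

**Level methods.** Lan [2015] accelerated the level method, and Bubeck *et al.* [2020] bounded the movement of Steiner points of nested sets. Martínez-Rubio *et al.* [2026] and Loginov *et al.* [2026] combine such ideas to obtain a rate $\tilde O(1/T^3)$ for smooth minimization over the $\ell_1$-ball. Section 4 adapts these methods to our setting, and we claim no novelty for it. Driving an outer loop with an approximate oracle is also a familiar idea [Kakade *et al.*, 2009].

## 4 A Level Method for Projection Oracles

A call at $y\ge0$ returns $\beta=\Pi_C(y)$. With $\eta=y-\beta\ge0$, it yields the inequality $\eta^\top x\le\eta^\top\beta$, valid for all $x\in C$.

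Let $\hat C$ be the set of $x\ge0$ that satisfy all inequalities obtained so far, and let $\hat B=\{\alpha:\alpha^2\in\hat C\}$. Both sets are closed and convex, and they contain $C$ and $B$ respectively. Also, $0\le x'\le x\in\hat C$ implies $x'\in\hat C$.

Let $p\ge0$ satisfy $\sum_jp_j\le1$, and let $K\subset[0,p]$ be a known nonempty compact convex set. Algorithm 1 searches $K$ for a point close to $C$. It uses one of two rules to select a point $z(K')$ in a compact convex set $K'$.

- **Rule A.** $z(K')$ is the point of least norm, and $\Delta^2=2\|p\|_\infty/N$.
- **Rule B.** $z(K')$ is the Steiner point $\mathbb E[\arg\max_{x\in K'}\xi^\top x]$, with $\xi$ standard Gaussian, and $\Delta=4\sqrt{\log(2N)}/N$.

> **Algorithm 1** LEVEL$(K,N)$
> 1. Set $g=0$ and $x=z_0=z(K)$.
> 2. For $t=1,\dots,N$:
>    - Set $a=2/(g+2)$ and call the oracle at $y=(1-a)x+az_{t-1}$.
>    - If $K\cap\hat C=\emptyset$, return "empty". Otherwise set $z_t=z(K\cap\hat C)$.
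>    - If $\|z_t-z_{t-1}\|\le\Delta$, set $x\leftarrow(1-a)x+az_t$ and $g\leftarrow g+1$.
> 3. Return $x$ and $\beta=\Pi_C(x)$.

**Lemma 2.** *Algorithm 1 makes at most $N+1$ calls. Unless it returns "empty", it returns $x\in K$ and $\beta\in C$ with*
$$\|x-\beta\|^2\le\frac{16\|p\|_\infty}{N^2}\ \ \text{(Rule A)},\qquad\|x-\beta\|^2\le\frac{128\log(2N)}{N^3}\ \ \text{(Rule B)}.$$

*Proof.* We first show that $x$ is updated at least $N/2$ times. Put $\Delta_t=\|z_t-z_{t-1}\|$.

Under Rule A, the sets are nested, so $\|z_t\|^2\ge\|z_{t-1}\|^2+\Delta_t^2$. Hence $\sum_t\Delta_t^2\le\|p\|^2\le\|p\|_\infty$.

Under Rule B, let $\sigma_t$ be the support function of the set from which $z_t$ is selected. Gaussian integration by parts gives $z_t=\mathbb E[\xi\sigma_t(\xi)]$. The differences $\sigma_{t-1}(\xi)-\sigma_t(\xi)$ are nonnegative and sum to at most $p^\top|\xi|$. Choosing unit vectors $u_t$ with $\Delta_t=u_t^\top(z_{t-1}-z_t)$, we get
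$$\sum_t\Delta_t\le\mathbb E\Big[\max_t|u_t^\top\xi|\cdot p^\top|\xi|\Big]\le2\sqrt{\log(2N)}.$$
The last step is Cauchy–Schwarz, with $\mathbb E(p^\top|\xi|)^2\le1$ and $\mathbb E\max_t(u_t^\top\xi)^2\le4\log(\sqrt2N)$. The latter bound follows from Jensen's inequality and $\mathbb Ee^{(u_t^\top\xi)^2/4}=\sqrt2$.

Under either rule, therefore, at most $N/2$ steps have $\Delta_t>\Delta$.

The function $h=\frac12\mathrm{dist}(\cdot,C)^2$ is convex and 1-smooth, with $\nabla h(y)=\eta=y-\Pi_C(y)$. Since $z_t\in\hat C$, we have $h(y)+\eta^\top(z_t-y)\le-\frac12\|\eta\|^2\le0$. An update from $x$ to $x^+$ has $\|x^+-y\|\le a\Delta$, so
$$h(x^+)\le h(y)+\eta^\top(x^+-y)+\tfrac12a^2\Delta^2\le(1-a)h(x)+\tfrac12a^2\Delta^2.$$
By induction, $h(x)\le2\Delta^2/(g+2)$ after $g\ge1$ updates. Thus $\|x-\beta\|^2\le8\Delta^2/N$. □

## 5 Learning Within a Factor $\sqrt r$

Fix an integer $r\ge1$ and $\delta\in(0,1/4]$. After rescaling $w$, $P$ and $C$, we may assume $\lambda=G=R=1$. Set
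$$\bar d=d/\delta,\qquad b=\delta^2/r,\qquad k=(8\bar d\log\bar d)^{1/(2r+1)},\qquad N=\lceil4k/\sqrt b\rceil,$$
and define thresholds
$$\tau_i=\frac{8\log(2N)}{N}\Big(\frac{16}{bN^2}\Big)^i,\qquad i=1,\dots,r.$$
They are nonincreasing, because $16/(bN^2)\le k^{-2}\le1$. Moreover $N\ge4k/\delta$, and $k\le2\bar d$ gives $8k/\delta\le\bar d^4$. As $\log(2x)/x$ decreases for $x\ge2$,
$$\tau_r\le\frac{2\delta\log(8k/\delta)}{k^{2r+1}}\le\frac{\delta^2}{d}.\tag{4}$$

### 5.1 Testing a Dual Vector

Euclidean projections are effective on coordinates of comparable size. We therefore split a dual vector into $r$ classes by magnitude and test each class separately. Averaging the $r$ resulting points of $C$ loses a factor $r$ in $\alpha^2$, hence $\sqrt r$ in $\alpha$.

> **Algorithm 2** TEST$(\alpha)$, for $\|\alpha\|\le1$
> 1. Let $J_1=\{j:\alpha_j^2>\tau_1\}$ and $J_i=\{j:\tau_i<\alpha_j^2\le\tau_{i-1}\}$ for $2\le i\le r$.
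> 2. Let $p_i$ equal $\alpha^2$ on $J_i$ and $0$ elsewhere. Let $K_i=\{x\in[0,p_i]:\|\sqrt{p_i}-\sqrt x\|^2\le b\}$.
> 3. Run LEVEL$(K_i,N)$ for each $i$, with Rule B for $i=1$ and Rule A otherwise.
> 4. Reject if some run returns "empty". Otherwise accept.

Each $K_i$ contains $p_i$ and is convex, since $x_j-2\sqrt{p_{ij}x_j}$ is convex in $x_j$.

**Lemma 3.** *If TEST accepts, then $\mathrm{dist}(\alpha,\sqrt rB)\le4\delta$. If it rejects, then afterwards $\|\alpha-\alpha'\|^2>b$ for every $\alpha'\in\hat B$.*

*Proof.* Suppose run $i$ returns $x^i$ and $\beta^i$. Lemma 2 and the choice of thresholds give $\|x^i-\beta^i\|^2\le b\tau_i$. For $j\in J_i$,
$$\Big(|\alpha_j|-\sqrt{\beta^i_j}\Big)_+\le\frac{(\alpha_j^2-\beta^i_j)_+}{|\alpha_j|}\le2\Big(|\alpha_j|-\sqrt{x^i_j}\Big)+\frac{|x^i_j-\beta^i_j|}{\sqrt{\tau_i}}.$$
So the left side has Euclidean norm at most $3\sqrt b$ on $J_i$.

If TEST accepts, let $\bar\beta=\frac1r\sum_i\beta^i\in C$ and $\alpha'=\mathrm{sign}(\alpha)\min(|\alpha|,\sqrt{r\bar\beta})$. Then $\alpha'\in\sqrt rB$, and $r\bar\beta\ge\beta^i$ for all $i$. Using (4) for the coordinates outside all classes,
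$$\|\alpha-\alpha'\|^2\le9rb+d\tau_r\le10\delta^2.$$

If run $i$ returns "empty", take any $\alpha'\in\hat B$. The point $x=\min(\alpha'^2,p_i)$ lies in $\hat C$, so it is not in $K_i$. Hence $b<\|\sqrt{p_i}-\sqrt x\|^2\le\|\alpha-\alpha'\|^2$. □

### 5.2 SPLIT-η: The Learning Algorithm

Define $D(\alpha)=\min_{\|w\|\le1}\{f(w)+\alpha^\top w\}$. This function is known, concave and 1-Lipschitz. It satisfies $D\le f(0)$ and $D(0)\ge f(0)-1$.

> **Algorithm 3** SPLIT-η
> 1. Set $\ell=f(0)-1$.
> 2. While $Q=\{\alpha\in\hat B:\|\alpha\|\le1,\ D(\alpha)\ge\ell\}$ is nonempty, run TEST on its point of least norm. If TEST accepts, increase $\ell$ by $\delta$.
> 3. Return a minimizer $\hat w$ of $f+\hat\Omega$ over the unit ball, where $\hat\Omega(w)=\sup_{\alpha\in\hat B}\alpha^\top w$.

**Theorem 1.** *Let $r\ge1$ be an integer, $\delta\in(0,1/4]$ and $\bar d=d/\delta$. On every instance of Section 2, Algorithm 3 makes*
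$$O\big(r^{5/2}\delta^{-3}(\bar d\log\bar d)^{1/(2r+1)}\big)$$
*calls, with an absolute implied constant, and its output satisfies*
$$P(\hat w)\le\min_{\|w\|\le R}\big\{f(w)+\sqrt r\,\lambda\Omega(w)\big\}+5\delta GR.\tag{5}$$

*Proof.* The successive sets $Q$ are nested and convex. Consecutive tested points $\alpha,\alpha'$ therefore satisfy $\|\alpha'\|^2\ge\|\alpha\|^2+\|\alpha-\alpha'\|^2$. By Lemma 3 there are at most $1/b+1$ rejections. Since $D\le f(0)$, there are at most $1/\delta+1$ acceptances. Each test makes at most $r(N+1)$ calls, which gives the stated count.

The first tested point is $0$, and it is accepted. Let $\alpha$ be the last accepted point and $\ell$ the final level. Take $\alpha'\in\sqrt rB$ within $4\delta$ of $\alpha$. Then
$$\ell-\delta\le D(\alpha)\le D(\alpha')+4\delta\le\min_{\|w\|\le1}\{f(w)+\sqrt r\,\Omega(w)\}+4\delta.$$

It remains to show $P(\hat w)<\ell$. The subdifferential sum rule applies in step 3, because $f$ is finite and $0\in\mathrm{dom}\,\hat\Omega$ is interior to the ball. So there are $\hat\alpha\in\partial\hat\Omega(\hat w)\subset\hat B$ and $\nu\ge0$ with $-(\hat\alpha+\nu\hat w)\in\partial f(\hat w)$.

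Since $\hat\alpha^\top\hat w=\hat\Omega(\hat w)\ge0$, we get $\|\hat\alpha\|\le\|\hat\alpha+\nu\hat w\|\le1$. The same optimality condition gives $D(\hat\alpha)=f(\hat w)+\hat\Omega(\hat w)\ge P(\hat w)$. As $Q$ is empty, $D(\hat\alpha)<\ell$. □

**Discussion.**

1. Since $f\ge0$, the right side of (5) is at most $\sqrt rP^*+5\delta GR$.
2. The first class spans a range of about $N^3$ in $\alpha_j^2$, and every other class a range of about $N^2$. Covering a total range $d$ requires $N^{2r+1}\approx d$.
3. The theorem counts oracle calls. We make no claim about running time.

## 6 The Matching Lower Bound

**Theorem 2.** *Let $r,T\ge1$ be integers, $m=r+1$ and $\theta\in(0,1/20]$. Suppose that*
$$d\ge2\,(40m^2T/\theta^5)^{2r+1}.$$
*There are a square loss $f(w)=\frac12\|Xw-y\|^2$, with $X^\top X$ of condition number at most $1+5m/\theta^5$, and numbers $G,R$ with $GR\le60m^{3/2}/\theta^5$, such that the following holds. For every deterministic algorithm making at most $T$ calls, some monotone polyhedral $\Gamma$ completes these data, with $\lambda=1$, to an instance on which*
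$$P^*\le(1+3\theta)\sqrt m\qquad\text{and}\qquad P(\hat w)\ge(1-3\theta)\,m.$$

We use $m$ blocks of rapidly increasing size. The adversary answers with constraints that are sparse in all blocks but one, so on the untouched coordinates $C$ still looks like a product. Nevertheless, every answer has total mass at most 1 on those coordinates. This leaves room for a final constraint that couples all the blocks, as in Example 1.

### 6.1 The Loss

Set
$$L=\Big\lceil\frac{4\sqrt m}{\theta^3}\Big\rceil,\qquad\omega=\frac{\theta}{L\sqrt m},\qquad\gamma=\theta\omega,\qquad M=\Big\lceil\frac{8rT}{\gamma}\Big\rceil.$$
Then $L\le5\sqrt m/\theta^3$, $\gamma\le\theta$ and $TL/\theta\le M\le40m^2T/\theta^5$.

Choose disjoint blocks $V_0,\dots,V_r$ of sizes $d_i=M^{2i+1}$. They fit in dimension $d$. With $e_i=1_{V_i}/\sqrt{d_i}$, let
$$f(w)=\frac1{2\theta}\sum_{i=0}^r(1-e_i^\top w)^2+\frac\omega2\|w\|^2.\tag{6}$$
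This is a square loss with condition number $1+1/(\theta\omega)\le1+5m/\theta^5$.

Take $R^2=4\sqrt m/\omega$ and $G=3R/\theta$. On the ball of radius $R$ we have $\|\nabla f\|\le(\sqrt m+R)/\theta+\omega R\le G$. Also $GR=12mL/\theta^2\le60m^{3/2}/\theta^5$. The ball contains the minimizer whenever $P^*\le2\sqrt m$, because $P(w)\ge\omega\|w\|^2/2$.

### 6.2 Sparse Substitutes for a Sum

The next lemma replaces the all-ones vector on a set by a sparse vector. The substitute is no stricter on past answers. On every thresholded version of the current query it is at least as strict, once a few coordinates are discarded.

**Lemma 4.** *Let $H\ge1$ be an integer and $U$ a set of at least $H$ coordinates. Let $q\in\mathbb R^d$ and $\beta^1,\dots,\beta^t\in\mathbb R^d_+$. There are $a\in[0,H]^d$ and a set $W$ with $\mathrm{supp}\,a\subset W\subset U$ such that:*

1. *$|U|-H<a(U)\le|U|$, $\ |\mathrm{supp}\,a|\le|U|/H+t$ and $|W|\le|U|/H+t+H$;*
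2. *$a^\top\beta^l\le\beta^l(U)$ for all $l\le t$;*
3. *$\sum_ja_j(q_j-\nu)_+\ge\sum_{j\in U\setminus W}(q_j-\nu)_+$ for all $\nu\in\mathbb R$.*

*In particular, $\|a\|^2\le H\,a(U)$.*

*Proof.* Sort $U$ by nonincreasing $q_j$. Cut it into consecutive groups $I_1,\dots,I_n$ of size $H$ and a remainder $I_{n+1}$ of size less than $H$. Let $U'=U\setminus I_{n+1}$.

Consider the vectors $a\ge0$ supported in $U'$ that satisfy $a(I_i)=H$ for $i\le n$ and $a^\top\beta^l=\beta^l(U')$ for $l\le t$. They form a polytope containing $1_{U'}$. Let $a$ be a vertex, so that it has at most $n+t$ nonzero entries. Put $W=\mathrm{supp}\,a\cup I_1$. This gives items 1 and 2.

For $i\le n$,
$$\sum_{j\in I_i}a_j(q_j-\nu)_+\ge H\min_{j\in I_i}(q_j-\nu)_+\ge\sum_{j\in I_{i+1}}(q_j-\nu)_+.$$
Summing over $i$ gives item 3. □

### 6.3 The Resisting Oracle

We may assume that the algorithm makes exactly $T$ calls. The initial set $C_0$ consists of all $\beta\ge0$ with
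$$M\beta_j\le1\quad(j\in V_0),\qquad\beta(V_i)\le1\quad(1\le i\le r),$$
and $d\beta_j\le1$ for coordinates outside the blocks. The adversary maintains *untouched* sets $U_i$, initially equal to $V_i$. It treats the $t$-th query $q\ge0$ as follows.

1. Remove from $U_0$ the $r$ coordinates $j_1,\dots,j_r$ with the largest values of $q$.
2. For each $i\ge1$, remove from $U_i$ the set $S_i$ of the $8M^{2i}$ coordinates with the largest values of $q$.
3. For each $i\ge1$, and for $s=i+1,\dots,r$ in turn, apply Lemma 4 to the current $U_i$, with $H=M$, the query $q$ and all previous answers. Call the results $a_{is},W_{is}$, and remove $W_{is}$ from $U_i$.
4. Write $U_i^t$ for what remains. Form $C_t$ from $C_{t-1}$ by adding, for $s=1,\dots,r$, the constraint
$$c_s(\beta):=M\beta_{j_s}+\sum_{i=1}^{s-1}a_{is}^\top\beta+\tfrac12\beta(S_s)+\beta(U_s^t)\le1.\tag{7}$$
5. Answer $\beta^t=\Pi_{C_t}(q)$.

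For $i\ge1$ we have $|S_i|=8d_i/M$ and $|W_{is}|\le d_i/M+T+M\le2d_i/M$. So a round removes at most $8rd_i/M$ coordinates from each block, including block 0. The construction therefore never runs out of coordinates, and
$$|V_i\setminus U_i^T|\le\gamma d_i\qquad(0\le i\le r).\tag{8}$$

The key property is that each answer obeys a constraint that has not been imposed.

**Lemma 5.** *For every $t$,*
$$\Phi_t:=M\max_{j\in U_0^t}\beta^t_j+\sum_{i=1}^r\beta^t(U_i^t)\le1.$$

*Proof.* Write $\beta=\beta^t$. If $\beta(U_i^t)=0$ for all $i\ge1$, the claim follows from $\beta\in C_0$. Otherwise let $s\ge1$ be the largest index with $\beta(U_s^t)>0$. We show that $\Phi_t\le c_s(\beta)$.

Fix Lagrange multipliers for the projection onto the polytope $C_t$. Let $\mu_1,\dots,\mu_r\ge0$ be those of the new constraints. For $i\ge1$, each older constraint other than $\beta\ge0$ has a constant coefficient on $U_i^{t-1}$. Together these constraints subtract one number $\nu_i$ from all coordinates of $q$ in that set. The sets removed in the round are disjoint, so the optimality conditions give
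$$\beta_j=\begin{cases}(q_j-\nu_i-\mu_i)_+&j\in U_i^t,\\ (q_j-\nu_i-\mu_i/2)_+&j\in S_i,\\ (q_j-\nu_i-\mu_s(a_{is})_j)_+&j\in W_{is},\ i<s.\end{cases}\tag{9}$$
We bound the terms of (7) block by block.

*Block 0.* For $j\in U_0^t$, the value $\beta_j$ is $q_j$ clipped to $[0,1/M]$. The value $\beta_{j_s}$ is $q_{j_s}-\mu_sM$ clipped to the same interval. Since $q_{j_s}\ge q_j$,
$$M\beta_{j_s}\ge M\max_{j\in U_0^t}\beta_j-\mu_sM^2.$$

*Blocks $1\le i<s$.* By (9) and Lemma 4,
$$a_{is}^\top\beta\ge\sum_j(a_{is})_j(q_j-\nu_i)_+-\mu_s\|a_{is}\|^2\ge\beta(U_i^t)-\mu_sM^{2i+2}.$$

*Block $s$.* Some $j\in U_s^t$ has $q_j-\nu_s>\mu_s$. The same then holds throughout $S_s$, where $q$ is at least as large. By (9), $\beta_j\ge\mu_s/2$ on $S_s$, so
$$\tfrac12\beta(S_s)\ge2\mu_sM^{2s}.$$

Adding these bounds, and using $\beta(U_i^t)=0$ for $i>s$, we obtain
$$1\ge c_s(\beta)\ge\Phi_t+\mu_s\Big(2M^{2s}-\sum_{i=0}^{s-1}M^{2i+2}\Big)\ge\Phi_t.\qquad\square$$

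A constraint $c_s$ created after round $t$ involves only coordinates in the sets $U_i^t$. By item 2 of Lemma 4, it satisfies $c_s(\beta^t)\le\Phi_t\le1$. Consequently,
$$\beta^t\in C_T\qquad\text{for all }t\le T.\tag{10}$$

### 6.4 Proof of Theorem 2

Let $\hat w$ be the algorithm's output, and let $h_i$ be its Euclidean norm on $V_i$.

**The final constraint.** Let $A_i$ be the set of $j\in U_i^T$ with $|\hat w_j|\le h_i/\sqrt{\theta d_i}$. By (8) and Markov's inequality, $|A_i|\ge(1-2\theta)d_i$.

For each $i=0,\dots,r$, apply Lemma 4 to $A_i$, with $H=L$, $q=0$ and all $T$ answers. Call the resulting vector $a_i$. Since $TL\le\theta M\le\theta d_i$,
$$\sigma_i:=a_i(V_i)/d_i\ge1-3\theta,\qquad|\mathrm{supp}\,a_i|\le2d_i/L.\tag{11}$$
Put $a=\sum_ia_i$ and
$$C=C_T\cap\{\beta:a^\top\beta\le1\}.$$
This is a polyhedral convex corner. Let $\Gamma$ be its penalty.

For each $t$ we have $a^\top\beta^t\le\sum_{i=0}^r\beta^t(U_i^t)\le\Phi_t\le1$, using $|U_0^t|\le M$. With (10), this gives $\beta^t\in C\subset C_t$, and hence $\beta^t=\Pi_C(q)$ for the $t$-th query $q$. On the fixed penalty $\Gamma$, the algorithm therefore receives exactly these answers and outputs $\hat w$.

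**The optimum is small.** Let $u=\sum_ia_i/(\sigma_i\sqrt{d_i})$. Then $e_i^\top u=1$ for all $i$, and $\|u\|^2\le L\sum_i1/\sigma_i$. For $\beta\in C$, Cauchy–Schwarz gives
$$u^\top\sqrt\beta\le\Big(\sum_i\frac{a_i(V_i)}{\sigma_i^2d_i}\Big)^{1/2}(a^\top\beta)^{1/2}\le\Big(\sum_i\frac1{\sigma_i}\Big)^{1/2}.$$
By Lemma 1 and (11),
$$P^*\le P(u)\le\frac{\theta\sqrt m}{2(1-3\theta)}+\sqrt{\frac m{1-3\theta}}\le(1+3\theta)\sqrt m.$$
In particular, the minimizer lies in the ball of radius $R$.

**The output is poor.** Let $Z_i=U_i^T\setminus\mathrm{supp}\,a_i$. Let $\beta^\circ$ equal $1/d_i$ on each $Z_i$ and $0$ elsewhere. Then $\beta^\circ\in C_0$ and $a^\top\beta^\circ=0$. Each constraint (7), from any round, has $c_s(\beta^\circ)=\beta^\circ(Z_s)\le1$. So $\beta^\circ\in C$.

By (8), (11) and the definition of $A_i$,
$$\frac1{\sqrt{d_i}}\sum_{j\in V_i\setminus Z_i}|\hat w_j|\le\kappa h_i,\qquad\kappa=\sqrt\gamma+\frac2{L\sqrt\theta}.$$
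Writing $x_i=e_i^\top\hat w$, we get $\Omega(\hat w)\ge|\hat w|^\top\sqrt{\beta^\circ}\ge\sum_i(x_i-\kappa h_i)$. Therefore
$$P(\hat w)\ge\sum_{i=0}^r\Big[\frac{(1-x_i)^2}{2\theta}+x_i+\frac\omega2h_i^2-\kappa h_i\Big]\ge m\Big(1-\frac\theta2-\frac{\kappa^2}{2\omega}\Big).$$
Finally,
$$\frac{\kappa^2}{2\omega}\le\frac\gamma\omega+\frac{4\sqrt m}{L\theta^2}\le2\theta,$$
so $P(\hat w)\ge(1-3\theta)m$. □

### 6.5 General Discussion

**Corollary 1.** *Fix $\rho\ge1$ and let $r=\lfloor\rho^2\rfloor$. There is $\delta_\rho>0$ such that, for each fixed $\delta\in(0,\delta_\rho]$ and all large $d$,*
$$c_\rho\,d^{1/(2r+1)}\le\mathcal N(d,\rho,\delta)\le c_{\rho,\delta}\,(d\log d)^{1/(2r+1)},$$
*where the positive constants depend only on their subscripts.*

*Proof.* Since $\sqrt r\le\rho$, Theorem 1 with tolerance $\delta/5$ gives the upper bound.

Since $\rho<\sqrt m$ for $m=r+1$, we can fix $\theta\le1/20$ with $(1-4\theta)\sqrt m>\rho(1+3\theta)$. Put $\delta_\rho=\theta^6/(60\sqrt m)$. On the instance of Theorem 2 we then have $\delta GR\le\theta m$, so (3) fails. □

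| Factor $\rho$ | $[1,\sqrt2)$ | $[\sqrt2,\sqrt3)$ | $[\sqrt3,2)$ | $[\sqrt r,\sqrt{r+1})$ |
|---|---|---|---|---|
| Calls to $\mathrm{prox}_\Gamma$ | $d^{1/3}$ | $d^{1/5}$ | $d^{1/7}$ | $d^{1/(2r+1)}$ |

Table 1: Deterministic complexity for monotone penalties at a small fixed tolerance, up to constants and a logarithmic factor.

**Corollary 2.** *Let $\rho^*(d,T)$ be the infimum of the $\rho\ge1$ with $\mathcal N(d,\rho,1/\log d)\le T$. As $d\to\infty$:*

1. *if $T=\lceil(\log d)^c\rceil$ for a fixed $c\ge7$, then $\rho^*=\Theta(\sqrt{\log d/\log\log d})$;*
2. *if $\log T/\log\log d\to\infty$ and $\log T/\log d\to0$, then $\rho^*=(1+o(1))\sqrt{\log d/(2\log T)}$.*

*Proof.* For $r\le\log d$ and large $d$, Theorem 1 with tolerance $1/(5\log d)$ uses at most $(\log d)^{6.5}d^{1/(2r)}$ calls. So $\rho^*\le\sqrt r$ for
$$r=\Big\lceil\frac{\log d}{2\log T-13\log\log d}\Big\rceil.$$

For the converse, take $\theta=(60/\sqrt{\log d})^{1/6}$, which tends to $0$. Theorem 2 applies with some $m\le\log d$ satisfying
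$$m\ge\frac{\log d}{2\log T+O(\log\log d)}-O(1).$$
Here $GR/\log d\le\theta m$, so $\rho^*\ge\sqrt m\,(1-4\theta)/(1+3\theta)$. □

We add three remarks.

1. **ADMM-η and CP-η.** Theorem 2 covers these methods with any deterministic choice of step sizes, restarts or averaging based on the loss and past answers. It also covers selecting the iterate with the best joint objective in $(w,\eta)$, since a call reveals $\Gamma$ at the returned point. Taking $r=1$ shows that the constant in an $O(1/T)$ guarantee must be at least of order $d^{1/3}$ in the worst case, even with $\|X\|$, $\|y\|$, $\lambda$ and the norm of the minimizer bounded.
2. **The difficulty comes from the oracle.** For fixed $\rho$, proximal gradient descent with $\mathrm{prox}_\Omega$ solves the hard instances at a linear rate independent of $d$, because (6) has bounded condition number.
3. **Scope.** The lower bound concerns methods that treat $\Gamma$ as a black box. It remains valid if non-monotone penalties are admitted, whereas Theorem 1 uses monotonicity. It does not restrict algorithms designed for one known penalty, such as the tree norm.

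## 7 Conclusions and Future Directions

For deterministic algorithms and monotone penalties, the cost of learning through $\mathrm{prox}_\Gamma$ at a small fixed tolerance is polynomial in $d$ for every constant approximation factor. Its exponent is the step function $1/(2\lfloor\rho^2\rfloor+1)$. Our adversary adapts to each query, so the proof does not cover randomized algorithms, and it is open whether they obey the same staircase. It would also be useful to sharpen the dependence on $\delta$ in Theorem 1, and to attain its exponents with nearly linear work per call.

## References

[Bach *et al.*, 2011] F. Bach, R. Jenatton, J. Mairal, and G. Obozinski. Optimization with sparsity-inducing penalties. *Foundations and Trends in Machine Learning*, 4(1):1–106, 2011.

[Bubeck *et al.*, 2020] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke. Chasing nested convex bodies nearly optimally. In *SODA*, 2020.

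[Fernandez de la Vega and Lueker, 1981] W. Fernandez de la Vega and G. S. Lueker. Bin packing can be solved within $1+\varepsilon$ in linear time. *Combinatorica*, 1(4):349–355, 1981.

[Garber, 2026] D. Garber. Complexities of weak proximal oracle methods for composite convex optimization. arXiv:2609.24423, 2026.

[Guzmán and Nemirovski, 2015] C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 31(1):1–14, 2015.

[Kakade *et al.*, 2009] S. M. Kakade, A. T. Kalai, and K. Ligett. Playing games with approximation algorithms. *SIAM Journal on Computing*, 39(3):1088–1106, 2009.

[Lan, 2015] G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Mathematical Programming*, 149:1–45, 2015.

[Loginov *et al.*, 2026] T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, and D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.

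[Martínez-Rubio *et al.*, 2026] D. Martínez-Rubio, B. Bullins, C. Guzmán, and M. Molina. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880, 2026.

[Micchelli *et al.*, 2013] C. Micchelli, J. Morales, and M. Pontil. Regularizers for structured sparsity. *Advances in Computational Mathematics*, 38(3):455–489, 2013.

[Nemirovski and Yudin, 1983] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[Obozinski and Bach, 2016] G. Obozinski and F. Bach. A unified perspective on convex structured sparsity: Hierarchical, symmetric, submodular norms and beyond. Technical report HAL-01412385, 2016.

[Ouyang and Xu, 2021] Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Mathematical Programming*, 185:1–35, 2021.

[Sankaran *et al.*, 2020] R. Sankaran, F. Bach, and C. Bhattacharyya. Learning with subquadratic regularization: A primal-dual approach. In *IJCAI*, pages 1963–1969, 2020.

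[Woodworth and Srebro, 2016] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In *NIPS*, 2016.
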